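\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\mN}{\mathcal N}
\newcommand{\mO}{\mathcal O}
\newcommand{\mE}{\mathcal E}
\newcommand{\mG}{\mathcal G}
\newcommand{\mK}{\mathcal K}
\newcommand{\mX}{\mathcal X}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\old}{\mathrm{old}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title[The NTK Trajectory at Proportional Depth and Width]{The Trajectory of the Neural Tangent Kernel\\ at Proportional Depth and Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

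\begin{document}

\begin{abstract}
We determine the law of the neural tangent kernel (NTK) during training in a fully connected ReLU network whose depth $d$ and width $n$ tend to infinity with $d/n\to\beta\in(0,\infty)$. The activation is the ordinary ReLU, all weights and biases are trained, and inputs and outputs are measured on the scale $1/d$ that such a network resolves. For any fixed number of steps of one-pass SGD, the predictions, the hidden features and the NTK converge jointly to an explicit forward and backward diffusion with an explicit exponential weight. As $\beta\to0$ the limit is kernel SGD. For $\beta>0$ it is not: the features depend on the labels, and we compute the label-dependent change of the NTK in one step to first order in $\beta$. In this setting, this answers a question of Hanin and Nica and establishes the weak feature learning regime they conjectured. The proof rests on an identity, exact at finite size, that writes a training run as a reweighting of a single untrained network.
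\end{abstract}

\maketitle

\section{Introduction}

To first order in the learning rate, a gradient step on an example $x'$ changes the output $\mN(x;\theta)$ of a neural network by a multiple of the \emph{neural tangent kernel}
\[
\ip{\nabla_\theta\mN(x;\theta)}{\nabla_\theta\mN(x';\theta)} .
\]
At fixed depth $d$ and infinite width $n$ this kernel is deterministic and does not move during training \cite{JGH}. The network is then a kernel method, and its features owe nothing to the labels.

Hanin and Nica \cite{HN} showed that this picture is not uniform in depth. For ReLU networks, they proved that the normalized second moment of the NTK at initialization, and the mean of its derivative along the first SGD step, are exponential in $d/n$. They asked for the law of the trajectory of the NTK during training when $d/n\to\beta\in(0,\infty)$. They also conjectured a \emph{weak feature learning} regime at small $\beta>0$, in which a network trains stably and still learns data-dependent features.

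There are two obstacles. First, nothing concentrates. Each forward and backward pass is a random process in depth, and it depends on all layers of the earlier passes. Second, the ReLU NTK is a discontinuous function of the weights. A step of SGD switches neurons on and off throughout the network, and a Taylor expansion in the learning rate does not see this.

The purpose of this article is to overcome both obstacles for one-pass SGD. A ReLU network of depth $d$ brings any two inputs to within an angle of order $1/d$, and its NTK varies with the input on that same scale \cite{BGW,JN}. We therefore multiply the data by $1/d$ and the centered output by $d$. The activation and the initialization are the standard ones. We show the following.
\begin{enumerate}
\item For every $\beta\in(0,\infty)$ and any fixed number of steps, the predictions, the Gram matrices of all hidden layers and the NTK converge jointly in law. The limit is explicit. See Theorem \ref{T:limit}.
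\item As $\beta\to0$, the limit becomes SGD with a deterministic frozen kernel. See Theorem \ref{T:lazy}.
\item For small $\beta$, one step with learning rate $\eta$ on an example with residual $y$ shifts the (truncated) mean of the normalized NTK at a test input by
\[
-c\,\beta\,(\eta y)^2+o(\beta),
\]
with an explicit $c>0$. For every $\beta>0$, the law of the hidden features depends on $y$. See Theorem \ref{T:features}.
\end{enumerate}

\subsection{Prior Work}
The role of $d/n$ at initialization is well understood. Log-normal limits for gradients appear in \cite{HNprod}, and the NTK moments of \cite{HN} were sharpened in \cite{SK}. Li, Nica and Roy \cite{LNR} derived a covariance SDE for the forward pass of \emph{shaped} networks, whose activation tends to the identity. A matrix form of its noise is given in \cite{LDNR}. For the ordinary ReLU, the angle between two inputs was studied by Jakub and Nica \cite{JN}, and Li and Nica \cite{LN} obtained an SDE for it. Our forward equation \eqref{E:forward} is a several-input relative of these results, and we do not regard it as the new part of this article.

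Less is known about training. The theorems on NTK updates in \cite{HN,SK} concern the first step. In \cite{HN} it is treated to first order with the activation pattern fixed, and the resulting mean does not involve the label. Roberts, Yaida and Hanin \cite{RYH} solve training perturbatively in $d/n$ for smooth activations, and explain that threshold crossings defeat their method for ReLU. Bayesian inference at proportional depth is treated in \cite{HZ,HJ} for linear and shaped networks, and \cite{MEKS} measures the motion of the NTK numerically. Training limits are known at fixed depth \cite{YH,BP} and for residual networks \cite{CCM}. Li, Hanin and Noci have announced work on feature learning in the proportional limit \cite{LHN}; we have not been able to compare with it in detail. We know of no earlier limit theorem for the training of an ordinary ReLU network at $d/n\to\beta>0$.

Our change of measure is in the spirit of Ramer's formula for anticipating Gaussian shifts \cite{Ramer}, and of the use of Girsanov's theorem for spin glass dynamics by Ben Arous and Guionnet \cite{BAG}. We also use Bolthausen's Gaussian conditioning \cite{Bolt}.

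\subsection{Implications and Future Work}
Statements (2) and (3) correspond to the two halves of the conjecture in \cite{HN}. Whatever loss kernel SGD reaches in a given number of steps, the network reaches nearly the same loss when $\beta$ is small. Its kernel nevertheless responds to the labels at order $\beta$. The coefficients that produce this response come from the neurons whose sign differs between passes, of which there are $O(1)$ per layer.

We do not settle every form of the question. Our weights are Gaussian and the number of steps is fixed. The data must be linearly independent, so no example is visited twice. Several epochs on an arbitrary dataset are covered if each visit is tagged by a coordinate of its own, of arbitrarily small fixed size. This amounts to adding a little independent noise to the first layer. Removing the tags, and treating gradient flow, remain open.

\section{Formal Statement of Results}\label{S:formal}

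Consider a network with $d-1$ hidden layers of width $n$ and a scalar output:
\[
a_0=x,\qquad h_\ell=W_\ell a_{\ell-1}+b_\ell,\qquad a_\ell=\sqrt{2/n}\,(h_\ell)_+,\qquad \mN(x;\theta)=h_d .
\]
At the initialization $\theta_0$ the weights are independent $N(0,1)$ and the biases vanish. All of them are trained. Up to constant factors in the first and last layers, this is the model of \cite{HN} with Gaussian weights.

Fix linearly independent $z_1,\dots,z_m\in\R^{n_0}$, put $z_0=0$, and let $x_p=(1,z_p/d)$. The trained model is
\[
F(z;\theta)=d\,\big(\mN((1,z/d);\theta)-f_0\big),\qquad f_0:=\mN(x_0;\theta_0).
\]
The $q$th \emph{pass} evaluates the network and its gradient at $(x_q,\theta_q)$, where
\begin{equation}\label{E:SGD}
\theta_q=\theta_0+\frac1{d^2}\sum_{p<q}r_{pq}\nabla_\theta\mN(x_p;\theta_p),\qquad f_q:=F(z_q;\theta_q),\qquad q=1,\dots,m .
\end{equation}
Each $r_{pq}$ is a fixed continuous function of $f_0,\dots,f_{q-1}$.

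The choice $r_{pq}=\eta\,(y_p-F(z_p;\theta_p))$ is one-pass SGD on the square loss with labels $y_p$. Equivalently, it is SGD for $\mN$ itself, with targets $f_0+y_p/d$ and the usual NTK learning rate $\eta/d$. Other choices give minibatches, momentum, schedules and other losses. A pass $p$ with all $r_{pq}=0$ evaluates a test input.

We observe $f=(f_0,\dots,f_m)$ and
\[
K_{pq}:=d^{-1}\ip{\nabla_\theta\mN(x_p;\theta_p)}{\nabla_\theta\mN(x_q;\theta_q)} .
\]
When $\theta_p=\theta_q$, this is the normalized NTK at that stage of training. Writing $a^p_\ell$ for the activations of pass $p$, we also observe the feature Gram matrices
\[
\Gamma_\ell:=X_\ell^TX_\ell,\qquad X_\ell:=\big[\,a_\ell^0,\ d(a_\ell^1-a_\ell^0),\ \dots,\ d(a_\ell^m-a_\ell^0)\,\big].
\]
Sequences indexed by $\ell$ are regarded as functions of $s=\ell/d\in[0,1]$, with the uniform norm.

To describe the limit, we attach coefficients to each positive definite matrix $\Gamma$ indexed by $0,\dots,m$:
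\begin{gather*}
A=\Gamma_{00},\qquad \Lambda_{pq}=\frac{\Gamma_{pq}}{A}-\frac{\Gamma_{p0}\Gamma_{0q}}{A^2},\qquad \Theta_{pq}=(\Lambda_{pp}+\Lambda_{qq}-2\Lambda_{pq})^{1/2},\\
\Omega_{pq}=\frac{A}{3\pi}\big(\Theta_{pq}^3-\Theta_{0p}^3-\Theta_{0q}^3\big).
\end{gather*}
Here $\Theta_{pq}/d$ is, to leading order, the angle between two passes. Let $\xi\sim N(0,\Lambda)$, so that $\xi_0=0$, and define a measure on $\R^{m+1}$ by
\[
\nu(\phi)=\sqrt{2/\pi}\int_\R\E\,\phi(t+\xi_0,\dots,t+\xi_m)\,dt .
\]
It describes the rescaled preactivations $u=(u_0,\dots,u_m)$ of a neuron near its threshold. With $\one_p=\one_{\{u_p>0\}}$, put
\begin{gather*}
\chi_q=(u_q)_+-(u_0)_+,\qquad \psi_{pq}=\one_p\,(u_q-u_0)-\chi_q,\\
T^p_{qj}=A\,\nu(\psi_{pq}\chi_j),\qquad V^{pp'}_{qq'}=A\,\nu(\psi_{pq}\psi_{p'q'}).
\end{gather*}
Lemma \ref{L:nu} gives $T$ and $V$ in closed form.

Let $w$ be a standard Brownian motion. Let $G,G'$ be symmetric matrix Brownian motions, with variance $2$ per unit time on the diagonal and $1$ off it. All three are independent. The limit is built in three steps.

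\emph{Forward.} Start from $\Pi(0)=1$ and $\Gamma(0)=1\oplus(\ip{z_p}{z_q})_{p,q\ge1}$, and solve
\begin{equation}\label{E:forward}
d\Pi=\sqrt\beta\,\Pi\,dw,\qquad d\Gamma=\Omega\,ds+\sqrt\beta\,\Gamma\,dw+\sqrt{2\beta}\,\Gamma^{1/2}\,dG\,\Gamma^{1/2}.
\end{equation}
Then draw $f\sim N(0,\Gamma(1))$. This fixes the numbers $r_{pq}$.

\emph{Backward.} Given the forward path and $f$, solve in the time $t=1-s$ for a matrix $S\succeq0$ and vectors $M^0,\dots,M^m\in\R^{m+1}$. At $s=1$ take $S_{pq}=\Pi(1)$ and $M^p=f$ for all $p,q$. With $\Sigma=S/\Pi$, the equations are
\begin{align}
dS_{pq}&=\Big[2\beta\Pi\ip{M^p}{\Gamma^{-1}M^q}-\Big(\frac{\Theta_{pq}}\pi+2\beta(m+1)\Big)S_{pq}\Big]dt+\sqrt{2\beta}\,(S^{1/2}dG'S^{1/2})_{pq},\label{E:S}\\
dM^p_q&=\Big[(T^p\Gamma^{-1}M^p)_q-(A+1)\sum_{j<q}r_{jq}\Sigma_{pj}\Big]dt+\sum_{k=0}^m(\Sigma^{1/2})_{pk}\,dB^k_{pq}.\label{E:M}
\end{align}
Given the forward path, the $B^k$ are Gaussian martingales, independent of each other and of $G'$ and $f$, with $d\langle B^k_{pq},B^k_{p'q'}\rangle=V^{pp'}_{qq'}dt$.

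\emph{Weight.} Set
\begin{equation}\label{E:Z}
K_{pq}=\int_0^1(A+1)\Sigma_{pq}\,ds,\qquad Z=\exp\Big(\sum_{p<q}r_{pq}\int_0^1(A+1)(\Gamma^{-1}M^p)_q\,ds\Big),
\end{equation}
with $Z=0$ if the backward system explodes.

\begin{theorem}[Law of the trajectory]\label{T:limit}
Let $n\to\infty$ and $d/n\to\beta\in(0,\infty)$. The system \eqref{E:forward}--\eqref{E:M} has a solution, unique in law up to explosion, and $\E Z=1$. The observables $(f,\Gamma,K)$ of the trained network converge in law to the variables of the same name under the probability measure $\Q_\beta(\,\cdot\,)=\E[Z;\,\cdot\,]$.
\end{theorem}

The proof gives joint convergence with the finite size versions of $\Pi,S,M$ defined in \S\ref{S:notation}. The next two results show how $\beta$ controls feature learning.

\begin{theorem}[Kernel SGD as $\beta\to0$]\label{T:lazy}
Let
\[
K_\infty(\vartheta)=2\int_0^1\Big(\frac{3\pi+s\vartheta}{3\pi+\vartheta}\Big)^3ds .
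\]
As $\beta\to0$, the law of $(f,\Gamma,K)$ under $\Q_\beta$ converges. In the limit $\Gamma$ is the deterministic solution of $\Gamma'=\Omega$, and
\[
K_{pq}=K_\infty(|z_p-z_q|),\qquad f_q=f^{\rm init}_q+\sum_{p<q}r_{pq}K_\infty(|z_p-z_q|),\qquad f^{\rm init}\sim N(0,\Gamma(1)).
\]
\end{theorem}

Now take $m=1$ and a constant $r_{01}=r$. For $r=\eta y$ this is one SGD step on the example $(z_0,y)$, and $K_{11}$ is the NTK after the step at a test input at distance $\vartheta=|z_1|$. Write $\Q_{\beta,r}$ and $\E_{\beta,r}$ for the limit law and its expectation. Let $[\,\cdot\,]_\beta$ denote clipping to $[-\beta^{1/4},\beta^{1/4}]$. This window is much wider than the typical size $\beta^{1/2}$ of $K_{11}-2$.

\begin{theorem}[Weak feature learning]\label{T:features}
\textup{(a)} As $\beta\to0$,
\[
\E_{\beta,r}[K_{11}-2]_\beta-\E_{\beta,0}[K_{11}-2]_\beta=-c(\vartheta)\,\beta r^2+o(\beta),
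\]
where, with $\alpha=3\pi/\vartheta$,
\[
c(\vartheta)=\frac{1}{3\pi^2(\alpha+1)^6}\int_\alpha^{\alpha+1}\sigma^4(3\sigma-2\alpha)\Big(\int_\sigma^{\alpha+1}\frac{x^4-\alpha^4}{x^2}\,dx\Big)^2d\sigma>0 .
\]
\textup{(b)} For every $\beta>0$ and every compact set $\mK$ of positive definite matrices,
\[
\Q_{\beta,r}\big(\Gamma(s)\in\mK\text{ for all }s\big)\longrightarrow0\qquad\text{as }|r|\to\infty .
\]
\end{theorem}

Since $r=0$ means no training, (a) compares the NTK after the step with the NTK at initialization. Part (b) contrasts with Theorem \ref{T:lazy}, where $\Gamma$ does not depend on $r$ at all.

\subsection{Organization for the Rest of the Article}
Notation is fixed in \S\ref{S:notation}. In \S\ref{S:overview} we reduce Theorem \ref{T:limit} to three propositions, which are proved in \S\ref{S:identity}--\S\ref{S:tight}. Theorems \ref{T:lazy} and \ref{T:features} are proved in \S\ref{S:small}.

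\section{Notation}\label{S:notation}

From now on $W=(W_\ell)$ denotes the initial weights and $h=(h^p_\ell)$ the preactivations of all passes. Let $Y_\ell$ be built from the $h^p_\ell$ as $X_\ell$ is built from the $a^p_\ell$, so that $Y_d=f^T$. Superscripts on these matrices denote columns.

For pass $p$, let $D^p_\ell$ be the diagonal matrix of indicators of $h^p_\ell>0$. Let $\delta^p_\ell$ and $g^p_\ell$ be the gradients of the output with respect to $h^p_\ell$ and $a^p_\ell$. By \eqref{E:SGD},
\begin{gather}
Y_\ell=W_\ell X_{\ell-1}+U_\ell,\qquad U^q_\ell=\frac1d\sum_{p<q}r_{pq}\big(\ip{a^p_{\ell-1}}{a^q_{\ell-1}}+1\big)\delta^p_\ell,\label{E:fwd}\\
\delta^p_d=1,\qquad \delta^p_\ell=\sqrt{2/n}\,D^p_\ell g^p_\ell,\qquad g^p_{\ell-1}=W_\ell^T\delta^p_\ell+\frac1{d^2}\sum_{j<p}r_{jp}\ip{\delta^j_\ell}{\delta^p_\ell}a^j_{\ell-1}.\label{E:bwd}
\end{gather}
We regard $a,X,Y,D,r$ as functions of $h$, and $\delta,g,U$ as the functions of $(W,h)$ given by these formulas. Then $\delta_\ell$ and $U_\ell$ depend only on $h$ and $W_{\ell+1},\dots,W_d$. Define
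\[
k^p_\ell=\tr D^p_\ell,\quad \Pi_\ell=\prod_{j\le\ell}\frac{2k^0_j}n,\quad \Sigma_{\ell,pq}=\ip{\delta^p_\ell}{\delta^q_\ell},\quad S_\ell=\Pi_{\ell-1}\Sigma_\ell,\quad M^p_\ell=X_{\ell-1}^Tg^p_{\ell-1}.
\]
Let $v^p_\ell$ be the projection of $g^p_\ell$ onto the range of $X_\ell$, and let $P^\perp_\ell$ project onto the orthogonal complement of that range.

\begin{lemma}\label{L:nu}
Under $\nu$, write $\xi_q=u_q-u_0$. Then
\[
\nu(\one_p\one_q-\one_0)=-\Theta_{pq}/\pi,\qquad A\,\nu(\chi_p\chi_q-\one_0\xi_p\xi_q)=\Omega_{pq}.
\]
Moreover $T^p=AH^p-\Omega$ and $V^{pp'}=A\big(J^{pp'}-H^p-(H^{p'})^T\big)+\Omega$, where $J^{pp}=0$ and
\[
H^p_{qj}=-\frac{\Theta_{jp}(\Lambda_{qj}-\Lambda_{qp})+\Theta_{0p}\Lambda_{qp}}\pi,\qquad
J^{pp'}_{qj}=-\frac{\Theta_{pp'}\Lambda_{qj}}\pi-\frac{(\Lambda_{qp}-\Lambda_{qp'})(\Lambda_{jp}-\Lambda_{jp'})}{\pi\Theta_{pp'}} .
\]
Finally, for $m\ge1$ and $\mu\in\R^{m+1}$, with $c,C>0$ depending only on $m$,
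\begin{equation}\label{E:lower}
\mu^T\Omega\mu\ \ge\ cA\mu_m^2\,\E\big(\xi_m-\max_{p<m}\xi_p\big)_+^3-C\max_p\Theta_{0p}\cdot\mu^T\Gamma\mu .
\end{equation}
\end{lemma}

\begin{proof}
For $t_0>\max_p|\xi_p|$,
\[
\int_{-\infty}^{t_0}\one_p\one_{p'}\,dt=t_0+\min(\xi_p,\xi_{p'}),\qquad \int_{-\infty}^{t_0}\one_p\,(u_j)_+\,dt=\tfrac12(t_0+\xi_j)^2-\tfrac12(\xi_j-\xi_p)_+^2 .
\]
Odd polynomials in $\xi$ have mean zero. If $\zeta$ is linear in $\xi$ with variance $\sigma^2$, Gaussian integration by parts gives
\[
\E\,\xi_q\zeta_+^2=\sqrt{\tfrac2\pi}\,\sigma\Cov(\xi_q,\zeta),\qquad
\E\,\xi_q\xi_j|\zeta|=\sqrt{\tfrac2\pi}\Big(\sigma\Lambda_{qj}+\frac{\Cov(\xi_q,\zeta)\Cov(\xi_j,\zeta)}\sigma\Big).
\]
These facts yield the first identity, as well as
\[
\nu(\one_p\xi_q\chi_j-\one_0\xi_q\xi_j)=H^p_{qj},\qquad \nu\big((\one_p\one_{p'}-\one_0)\xi_q\xi_j\big)=J^{pp'}_{qj}.
\]
For $\zeta=\xi_p-\xi_q$, the $t$-integral of $(\chi_p-\chi_q)^2-\one_q\zeta^2$ is $\zeta^3/3$ if $\zeta>0$ and $-2|\zeta|^3/3$ otherwise. Its $\nu$-integral is therefore $-2\Theta_{pq}^3/3\pi$. Replacing $\one_q$ by $\one_0$ adds an odd polynomial, so polarization gives the second identity. Expanding $\psi_{pq}$ now gives $T$ and $V$.

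By the second identity, $\mu^T\Omega\mu/A$ is the $\nu$-integral of $\ip\mu\chi^2-\one_0\ip\mu\xi^2$. This function vanishes for $|t|>\max_p|\xi_p|$ and is always at least $-\ip\mu\xi^2$. It equals $\mu_m^2u_m^2$ where $u_m$ is the only positive coordinate. Cauchy--Schwarz and $A\mu^T\Lambda\mu\le\mu^T\Gamma\mu$ give \eqref{E:lower}.
\end{proof}

\section{Overview of Proof of Theorem \ref{T:limit}}\label{S:overview}

Let $\Q$ be the law of $(W,h)$ for the trained network. Let $\mO$ be the event that $\Gamma_0,\dots,\Gamma_{d-1}$ are invertible and no hidden preactivation of a pass $p<m$ is zero. On $\mO$ put
\[
\Delta_\ell=U_\ell\Gamma_{\ell-1}^{-1}X_{\ell-1}^T,\qquad W'_\ell=W_\ell+\Delta_\ell,\qquad Z_n=\exp\Big(\frac12\sum_{\ell=1}^d\big(\|W'_\ell\|_F^2-\|W_\ell\|_F^2\big)\Big),
\]
and put $\Delta=0$ off $\mO$. By \eqref{E:fwd}, $Y_\ell=W'_\ell X_{\ell-1}$ on $\mO$. So one network, with weights $W'$ and no biases, reproduces every forward pass of the training run.

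We define a \emph{reference law} $\P$ for $(W,h)$ by making that network Gaussian. Draw $W'$ with independent $N(0,1)$ entries, and let $h$ be its preactivations on $x_0,\dots,x_m$. Then set $W_\ell=W'_\ell-\Delta_\ell$ successively for $\ell=d,\dots,1$.

\begin{proposition}[Training as a change of measure]\label{P:identity}
For all $n,d$ and every event $E\subset\mO$, we have $\Q(E)=\E_\P[Z_n;E]$.
\end{proposition}

\begin{proposition}[Limit of the reference law]\label{P:reference}
The system \eqref{E:forward}--\eqref{E:M} has a solution, unique in law up to explosion. We have $\P(\mO)\to1$, and under $\P$ the triple $(\Gamma,\Pi,f)$ converges in law to the forward system. Further,
\[
\E_\P\,\Phi(\Gamma,\Pi,f,S,M,K,Z_n)\longrightarrow\E\,\Phi(\Gamma,\Pi,f,S,M,K,Z)
\]
for every bounded continuous $\Phi$ that vanishes when $\sup|(S,M)|$ is large. Finally, for each $L$,
\begin{equation}\label{E:growth}
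\lim_{L'\to\infty}\limsup_{n\to\infty}\ \P\Big(\max_{\ell,\,p<m}|\delta^p_\ell|\le L,\ \max_\ell|(S_\ell,M_\ell)|\ge L'\Big)=0 .
\end{equation}
\end{proposition}

\begin{proposition}[No loss of mass]\label{P:tight}
We have $\Q(\mO)\to1$, and both $Z_n$ and $\max_\ell|(S_\ell,M_\ell)|$ are tight under $\Q$.
\end{proposition}

To deduce Theorem \ref{T:limit}, let $\Phi$ be bounded and continuous. Let $\phi_L$ be a continuous cutoff in $Z_n+\sup|(S,M)|$, equal to $1$ below $L$ and to $0$ above $L+1$. Propositions \ref{P:identity} and \ref{P:reference} give
\[
\E_\Q[\Phi\phi_L;\mO]=\E_\P[\Phi\phi_LZ_n;\mO]\longrightarrow\E[\Phi\phi_LZ].
\]
By Proposition \ref{P:tight} we may let $L\to\infty$. The case $\Phi=1$ gives $\E Z=1$, and the general case gives the convergence. \qed

\subsection{Idea of Proof of Propositions \ref{P:identity}--\ref{P:tight}}
Under $\Q$ the computation sweeps up and down the network $m+1$ times. Under $\P$ it goes up once, with all inputs together, and comes down once. Each of these two sweeps has an ordinary diffusion limit. The neurons whose sign agrees across passes produce the noises $w,G,G'$. The remaining neurons produce $\Omega$, $T$, $V$ and the damping $\Theta/\pi$.

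The main difficulty is that $\Q$ might live on events that are rare under $\P$. We exclude this one pass at a time. The new pass can make $Z_n$ large in two ways. It may come close to the span of the old passes, but the neurons that only it activates push it away from that span. Or the old backward vectors may align with it, but that would inflate their norms, which are already known to be tight.

\section{Proof of Proposition \ref{P:identity}}\label{S:identity}

In both constructions, add independent $N(0,\eps^2)$ noise to every preactivation as it is computed. Call the resulting laws $\Q^\eps$ and $\P^\eps$. Write $\mathfrak g_\eps$ for the density of independent $N(0,\eps^2)$ coordinates.

During training, the noiseless value of $h^q_\ell$ is a function of $W$ and of previously computed preactivations. On $\mO$ it equals $(W_\ell+\Delta_\ell)a^q_{\ell-1}$. Hence on $\mO$ the density of $\Q^\eps$ is
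\[
\mathfrak g_1(W)\prod_{q,\ell}\mathfrak g_\eps\big(h^q_\ell-W'_\ell a^q_{\ell-1}\big).
\]
For fixed $h$, the matrix $\Delta_\ell$ depends only on $W_{\ell+1},\dots,W_d$. So $W\mapsto W'$ is a composition of shears, and it preserves Lebesgue measure. In the coordinates $(W',h)$, the density of $\P^\eps$ is the same expression with $\mathfrak g_1(W')$ in place of $\mathfrak g_1(W)$. The ratio is $Z_n$, which proves the claim for $\eps>0$.

Now test against a continuous $\Phi(W,h)$ with compact support in the open set $\mO$, and let $\eps\to0$. If the noiseless training run has no zero hidden preactivation in the passes $p<m$, it is the limit of the noisy runs. Otherwise the first such preactivation tends to zero, and $\Phi$ vanishes for all small $\eps\ge0$. Under the reference law, $h$ is continuous in $\eps$, and $W$ and $Z_n$ are continuous functions of $(W',h)$ on $\mO$. Since $\Phi Z_n$ is bounded, both sides converge. \qed

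The same proof applies when pass $m$ is run only up to a fixed layer $j$. In that case $\Delta_\ell$ is built for $\ell>j$ from the passes $p<m$ alone, and only the Gram matrices that are used need to be invertible. We use this in \S\ref{S:tight}.

\section{Proof of Proposition \ref{P:reference}}\label{S:reference}

Throughout this section we work under $\P$.

\subsection{The forward sweep}
Given the earlier layers, the rows of $Y_\ell$ are independent $N(0,\Gamma_{\ell-1})$. Let $A=\Gamma_{\ell-1,00}$, and let $u^i=(d\,h^p_{\ell,i}/\sqrt A)_p$ be the rescaled preactivations of neuron $i$. Call $\phi$ a \emph{crossing function} if it is a polynomial on each orthant and vanishes on the two orthants of constant sign. For such $\phi$, put
\[
\nu_\ell(\phi)=\frac{2d}n\sum_{i=1}^n\phi(u^i).
\]
Conditionally on the earlier layers, and uniformly for $\Gamma_{\ell-1}$ in compact sets of positive definite matrices,
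\begin{equation}\label{E:cross}
\E\,\nu_\ell(\phi)=\nu(\phi)+o(1),\qquad \E|\nu_\ell(\phi)|^k=O(1)\quad\text{for all }k .
\end{equation}
Indeed, $u_p=t(1+\Gamma_{p0}/Ad)+\xi_p$, with $t\sim N(0,d^2)$ independent of $\xi\sim N(0,\Lambda)$. For large $d$ the signs can differ only if $|t|\le2\max_p|\xi_p|$. Dominated convergence gives the mean. Each of the $n$ independent summands has all absolute moments $O(1/d)$, which gives the second bound.

Let $R^{pq}_\ell=\sqrt{2/n}\,D^p_\ell Y^q_\ell-X^q_\ell$. For $q\ge1$, the $i$th entries of $X^q_\ell$ and $R^{pq}_\ell$ are $\sqrt{2A/n}\,\chi_q(u^i)$ and $\sqrt{2A/n}\,\psi_{pq}(u^i)$. Therefore
\begin{equation}\label{E:stats}
\begin{gathered}
\Gamma_{\ell,pq}=\frac2n\ip{Y^p_\ell}{D^0_\ell Y^q_\ell}+\frac Ad\nu_\ell(\chi_p\chi_q-\one_0\xi_p\xi_q),\\
\tr(D^p_\ell D^q_\ell)=k^0_\ell+\frac n{2d}\nu_\ell(\one_p\one_q-\one_0),\\
\ip{R^{pq}_\ell}{X^j_\ell}=\frac Ad\nu_\ell(\psi_{pq}\chi_j),\qquad \ip{R^{pq}_\ell}{R^{p'q'}_\ell}=\frac Ad\nu_\ell(\psi_{pq}\psi_{p'q'}).
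\end{gathered}
\end{equation}
The entries of $X^0_\ell$ and $R^{p0}_\ell$ have the same form with an extra factor $1/d$. Since $\chi_0=\psi_{p0}=0$, the formulas \eqref{E:stats} remain valid for column $0$ up to terms $O(d^{-2}|\nu_\ell(\phi)|)$, with $\phi$ a crossing function.

By the symmetry $Y\mapsto-Y$, inserting $D^0_\ell$ halves every even moment of a row. So Wick's formula, \eqref{E:cross} and Lemma \ref{L:nu} show that the increment of $\Gamma$ has conditional mean $\Omega/d+o(1/d)$ and conditional covariance
\begin{equation}\label{E:cov}
n^{-1}\big(2\Gamma_{pp'}\Gamma_{qq'}+2\Gamma_{pq'}\Gamma_{qp'}+\Gamma_{pq}\Gamma_{p'q'}\big)+o(1/d).
\end{equation}
The increment of $\Pi$ has mean $0$, variance $\Pi^2/n$, and covariance $\Pi\Gamma/n+o(1/d)$ with that of $\Gamma$. Fourth moments are $O(d^{-2})$. These are the characteristics of \eqref{E:forward}.

The coefficients of \eqref{E:forward} are smooth on the positive definite cone, and the solution stays in that cone. To see this, note that $\Omega_{pp}\le0$, so $\tr\Gamma$ is a nonnegative supermartingale. Also $A$ is a geometric Brownian motion. Thus $\Theta$ stays bounded. By \eqref{E:lower}, $\log\det\Gamma$ then has drift bounded below, and its quadratic variation grows at a constant rate.

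A Markov chain whose rescaled characteristics converge locally uniformly, with negligible fourth moments, converges to the limiting SDE if the latter is well posed \cite[Ch.~11]{SV}. Hence $(\Gamma,\Pi,f)$ converges, and $\P(\mO)\to1$. From \eqref{E:cross} and Doob's inequality we also obtain, for each crossing function,
\begin{equation}\label{E:LLN}
\sup_s\Big|\frac1d\sum_{\ell\le sd}\nu_\ell(\phi)-\int_0^s\nu(\phi)\,ds'\Big|\to0,\qquad \frac1d\sum_\ell\nu_\ell(\phi)^2=O(1),\qquad \max_\ell\Big|\frac{2k^0_\ell}n-1\Big|\to0
\end{equation}
in probability. In particular $\max_\ell|\nu_\ell(\phi)|/d\to0$, and so
\begin{equation}\label{E:support}
\max_{\ell,p}\|(I-D^p_\ell)X_\ell\|\to0 .
\end{equation}

\subsection{The backward sweep}
Along any subsequence there is a further subsequence and a Skorokhod coupling on which the statements above hold almost surely, for the finitely many $\phi$ we need. Condition on $h$.

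This conditioning reveals $W'_{\ell+1}$ only on the range of $X_\ell$. By \eqref{E:bwd}, we have $P^\perp_\ell g^p_\ell=P_\ell^\perp(W'_{\ell+1})^T\delta^p_{\ell+1}$. By \eqref{E:fwd} and \eqref{E:bwd}, both $\delta_{\ell+1}$ and $M_{\ell+1}$ are determined by $h$ and $W'_{\ell+2},\dots,W'_d$. Given these variables, therefore,
\begin{equation}\label{E:gauss}
(g^p_\ell)_p\text{ is Gaussian},\qquad \E\,g^p_\ell=v^p_\ell,\qquad \Cov(g^p_\ell,g^q_\ell)=\Sigma_{\ell+1,pq}P^\perp_\ell ,
\end{equation}
and $v^p_\ell=X_\ell\Gamma_\ell^{-1}M^p_{\ell+1}$. The same equations give $M^p_d=f+O(1/d)$ and
\begin{align*}
S_{\ell,pq}&=\frac{\Pi_\ell}{k^0_\ell}\ip{g^p_\ell}{D^p_\ell D^q_\ell g^q_\ell},\\
M^p_{\ell,q}&=M^p_{\ell+1,q}+\ip{g^p_\ell}{R^{pq}_\ell}-\frac{A+1}d\sum_{j<q}r_{jq}\Sigma_{\ell,pj}+O(d^{-2}\|\Sigma_\ell\|).
\end{align*}
By \eqref{E:support}, as long as $(S,M)$ stays in a fixed ball,
\begin{align*}
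\ip{v^p_\ell}{D^p_\ell D^q_\ell v^q_\ell}&=\ip{M^p_{\ell+1}}{\Gamma_\ell^{-1}M^q_{\ell+1}}+o(1),\\
\tr(D^p_\ell D^q_\ell P^\perp_\ell)&=\tr(D^p_\ell D^q_\ell)-(m+1)+o(1).
\end{align*}
Write $\partial$ for the increment from layer $\ell+1$ to layer $\ell$. By \eqref{E:stats} and \eqref{E:gauss}, its conditional moments are
\begin{align*}
\E\,\partial S_{pq}&=\frac{2\Pi}n\ip{M^p}{\Gamma^{-1}M^q}+\Big(\frac{\nu_\ell(\one_p\one_q-\one_0)}d-\frac{2(m+1)}n\Big)S_{pq},\\
\E\,\partial M^p_q&=\frac Ad\sum_j\nu_\ell(\psi_{pq}\chi_j)(\Gamma^{-1}M^p)_j-\frac{A+1}d\sum_{j<q}r_{jq}\Sigma_{pj},\\
\Cov(\partial S_{pq},\partial S_{p'q'})&=\frac2n(S_{pp'}S_{qq'}+S_{pq'}S_{qp'}),\\
\Cov(\partial M^p_q,\partial M^{p'}_{q'})&=\frac Ad\,\Sigma_{pp'}\,\nu_\ell(\psi_{pq}\psi_{p'q'}),\qquad \Cov(\partial S,\partial M)=0,
\end{align*}
up to errors whose absolute values sum over $\ell$ to $o(1)$. In the last line, dropping $P^\perp_\ell$ costs $O(|X_\ell^TR_\ell|^2)$, and the cross covariance is $O(|R_\ell|/n+d^{-2})$. Both sum to $o(1)$ by \eqref{E:LLN}. So do the fourth moments of the increments, which are $O(d^{-2}+|R_\ell|^4+|X_\ell^TR_\ell|^4)$.

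By the second bound in \eqref{E:LLN}, the accumulated means and covariances are asymptotically equicontinuous. So the process stopped on leaving the ball is tight, with continuous limits. By the first two statements in \eqref{E:LLN}, the measures with mass $\nu_\ell(\phi)/d$ at $\ell/d$ converge weakly to $\nu(\phi)\,ds$ and have bounded total variation. Every limit therefore solves the martingale problem for \eqref{E:S}--\eqref{E:M} inside the ball. Convergence, and with it existence, follows from the next lemma.

\begin{lemma}\label{L:unique}
Fix the forward path and $f$. Solutions of \eqref{E:S}--\eqref{E:M} with $S\succeq0$ are unique in law up to explosion. They do not explode while $\max_{p<m}S_{pp}$ is bounded.
\end{lemma}

The second assertion gives \eqref{E:growth}. It remains to identify $K$ and $Z$. We have
\[
K_{pq}=\frac1d\sum_\ell\big(\ip{a^p_{\ell-1}}{a^q_{\ell-1}}+1\big)\Sigma_{\ell,pq},\qquad
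\log Z_n=\sum_\ell\tr\Big(\Gamma_{\ell-1}^{-1}\big(Y_\ell-\tfrac12U_\ell\big)^TU_\ell\Big).
\]
Inside the ball, $\ip{a^p}{a^q}=A+O(1/d)$, $\|U_\ell\|=O(1/d)$ and $Y_\ell^T\delta^p_\ell=M^p_\ell+O(1/d)$. So these are Riemann sums for \eqref{E:Z}, up to $O(1/d)$. \qed

\subsection{Proof of Lemma \ref{L:unique}}
The difficulty is that $S$ starts with rank one. Use the coordinates $\sigma=S_{00}$, $\gamma_p=S_{p0}/\sigma$ and $\hat S_{pq}=S_{pq}-\sigma\gamma_p\gamma_q$, for $p,q\ge1$. The martingale problem is unchanged if we replace the symmetric root of $S$ by
\begin{equation}\label{E:root}
\begin{pmatrix}\sqrt\sigma&0\\ \sqrt\sigma\,\gamma&\hat S^{1/2}\end{pmatrix}.
\end{equation}
By the Yamada--Watanabe theorem it suffices to prove pathwise uniqueness for this version.

By It\^o's formula, all drifts are polynomials in $\sigma^{\pm1},\gamma,\hat S,M$, with coefficients continuous in time. The noise in $\hat S$ is $\sqrt{2\beta}\,\hat S^{1/2}d\hat G\,\hat S^{1/2}$, where $\hat G$ is the lower block of $G'$. The other noise coefficients are affine in $\hat S^{1/2}$ and smooth in $\sigma,\gamma$. Initially $\hat S=0$, and its drift is
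\[
\hat S^\circ_{pq}=\Pi(1)\,(\Theta_{0p}+\Theta_{0q}-\Theta_{pq})/\pi .
\]
The $\Theta_{pq}$ are distances between distinct points of a Euclidean space. By Schoenberg's theorems \cite{Sch}, $\hat S^\circ$ is positive definite and $(e^{-\eps\Theta_{pq}})_{pq}$ is a correlation matrix for each $\eps>0$.

Stop the solution when it leaves a neighborhood of its initial point. Gronwall's inequality gives $\E\|\hat S(t)\|^2\le Ct^2$. So the supremum on $[0,t]$ of the martingale part of $\hat S$ has second moment at most $Ct^3$. By Borel--Cantelli along dyadic times, $\hat S(t)/t\to\hat S^\circ$ almost surely.

Take two solutions with the same noise. Stop them also when either $\hat S(t)/t$ leaves a small ball around $\hat S^\circ$, which happens at a positive time. Until then $\hat S^{1/2}$ has norm $O(t^{1/2})$, and Lipschitz constant $O(t^{-1/2})$ as a function of $\hat S$. Let $e_1(t)$ and $e_2(t)$ be the expected squared maximal differences of $\hat S$ and of $(\sigma,\gamma,M)$ on $[0,t]$. Then
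\[
e_1(t)\le C\int_0^te_1+Ct\int_0^te_2,\qquad e_2(t)\le C\int_0^t\Big(e_2(t')+\frac{e_1(t')}{t'}\Big)dt'.
\]
The first inequality gives $e_1\le Ct^2e_2$. The second then gives $e_2=0$.

From then on $S$ stays positive definite, so the coefficients are locally Lipschitz. Indeed, by Oppenheim's inequality \cite{HoJo}, the entrywise product with a correlation matrix does not decrease the determinant. Differentiating at $\eps=0$ shows that the term $-\Theta_{pq}S_{pq}/\pi$ contributes a nonnegative drift to $\log\det S$. So does the term quadratic in $M$. The rest of the drift, and the rate of quadratic variation, are constant. This proves uniqueness.

Finally, suppose $S_{jj}\le L$ for $j<m$. Only such $j$ occur in the drift of \eqref{E:M}, and $|S_{pj}|\le\sqrt{LS_{pp}}$. Hence the drift of $\tr S+\sum_p|M^p|^2$ is at most a constant times this quantity, which excludes explosion. \qed

\section{Proof of Proposition \ref{P:tight}}\label{S:tight}

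We use induction on $m$. Once $\Q(\mO)\to1$ and $Z_n$ is tight, Proposition \ref{P:identity} shows that for each $\eps>0$ there is an $L$ with
\begin{equation}\label{E:contig}
\Q(E)\le L\,\P(E)+\eps\qquad\text{for all events $E$ and all large $n$.}
\end{equation}
Tightness of $(S,M)$ then follows from \eqref{E:growth} and the induction hypothesis. So only the first two assertions need proof. For $m=0$ we have $\Q=\P$ and $Z_n=1$.

Let $m\ge1$, and call the passes $p<m$ \emph{old}. Fix $\eps>0$. We apply the induction hypothesis and \eqref{E:contig} to the old passes, noting that under $\P$ each $k^p_\ell$ is conditionally binomial. This gives an $L$ such that the following event $\mE$ has $\Q$-probability at least $1-\eps$ for large $n$. No old preactivation vanishes, every old $k^p_\ell$ is at least $n/4$, and for all $\ell$ and $p<m$ the quantities
\[
\|(\Gamma^\old_\ell)^{\pm1}\|,\quad |f_p|,\quad |\delta^p_\ell|,\quad Z_n^\old,\quad \Big|\sum_{j\le\ell}\Big(\frac{2k^p_j}n-1\Big)\Big|,\quad \sum_j\Big(\frac{2k^p_j}n-1\Big)^2
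\]
are at most $L$.

Let $\mK$ be a large compact set of positive definite matrices. Below, \emph{the constants $c,C$ may depend on $\eps$ and $L$ but not on $\mK$}, and $n$ is large depending on $\mK$.

\subsection{A stopping time}
Let $\rho_\ell$ be the distance from $X^m_\ell$ to the span of the old columns. Write the corresponding residual as $X_\ell\mu_\ell=\rho_\ell e_\ell$, where $|e_\ell|=1$ and $\mu_\ell$ has last coordinate $1$. Put
\[
\vartheta_\ell=\Theta_{0m}(\Gamma_\ell),\qquad \kappa_\ell=\frac{1+\vartheta_\ell}{\rho_\ell},\qquad
N_\ell=\frac{\mu_\ell^T\Omega(\Gamma_\ell)\mu_\ell}{\rho_\ell^2},\qquad I_\ell=\frac{2|D^0_\ell Y_\ell\mu_{\ell-1}|^2}{n\rho_{\ell-1}^2}-1 .
\]
Let $\tau$ be the first $\ell\in\{1,\dots,d-1\}$ at which one of the following fails, and let $\tau=d$ if none does:
\begin{enumerate}
\item[(i)] $\Gamma_\ell\in\mK$;
\item[(ii)] $|D^p_\ell v|^2\ge|v|^2/2$ for all $p<m$ and all $v$ in the range of $X_\ell$;
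\item[(iii)] $\big|\log(\rho_\ell^2/\rho_0^2)-\sum_{j\le\ell}I_j-d^{-1}\sum_{j<\ell}N_j\big|\le C_0$.
\end{enumerate}
We claim that for a suitable $C_0=C_0(m,\beta)$,
\begin{equation}\label{E:tau}
\limsup_n\P(\tau<d)\to0\qquad\text{as $\mK$ exhausts the cone.}
\end{equation}
For (i) this is the forward convergence, and for (ii) it is \eqref{E:support}.

For (iii), expand $\log\rho^2=\log\det\Gamma-\log\det\Gamma^\old$ in the increment $\partial\Gamma=\Gamma_\ell-\Gamma_{\ell-1}$. The linear term is $\mu^T\partial\Gamma\,\mu/\rho^2$. By \eqref{E:cross}, \eqref{E:stats} and Doob's inequality, the sums of these terms agree with the two sums in (iii) up to $o(1)$ in probability. The increments are uniformly small, so the remainder is at most $\|\Gamma^{-1/2}\partial\Gamma\,\Gamma^{-1/2}\|_F^2$. By \eqref{E:cov} this has conditional mean $c_m/n+o(1/n)$, where $c_m$ does not depend on $\Gamma$. Its conditional variance is $O(d^{-2})$. So $C_0=\beta c_m+1$ works.

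\subsection{The new pass stays away from the old span}
We show that for a suitable $C$,
\begin{equation}\label{E:kappa}
\Q(\mE')\ge1-2\eps,\qquad \mE':=\mE\cap\Big\{\frac1d\sum_{\ell<\tau}\kappa_\ell^2\le C\Big\}.
\end{equation}
Work under $\Q$. The old passes use $W_\ell$ only through the adaptively chosen products $W_\ell a^p_{\ell-1}$ and $W_\ell^T\delta^p_\ell$. Given all these products, the blocks of the $W_\ell$ orthogonal to both families of vectors are still independent standard Gaussians.

The unit vector $e_{\ell-1}$ is orthogonal to the old $a^p_{\ell-1}$. It depends only on the old passes and $W_1,\dots,W_{\ell-1}$. By \eqref{E:fwd}, $Y_\ell\mu_{\ell-1}/\rho_{\ell-1}$ is therefore a fresh standard Gaussian vector plus an element of the span of the old $\delta^p_\ell$. Apply $D^0_\ell$ and project away the image of that span. This gives $I_\ell\ge I'_\ell$, where $\frac n2(I'_\ell+1)$ is conditionally $\chi^2$ with between $k^0_\ell-m$ and $k^0_\ell$ degrees of freedom. By Doob's inequality,
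\[
\max_{\ell<\tau}\Big|\sum_{j\le\ell}I'_j\Big|\le C
\]
on $\mE$, apart from an event of probability at most $\eps$.

The rest is deterministic. For $0\le s<\tau/d$, define $\tilde\rho$ by
\[
\log\tilde\rho(s)^2=\log\rho_0^2+\sum_{j\le sd}(I_j-I'_j)+\int_0^sN_{\lfloor s'd\rfloor}\,ds' .
\]
All its jumps are upward, and by (iii) the ratio $\tilde\rho(s)/\rho_{\lfloor sd\rfloor}$ lies in $[c,C]$. On $\mE$ the old angles are bounded, so Minkowski's inequality gives $\E(\xi_m-\max_{p<m}\xi_p)_+^3\ge c(\vartheta-C)_+^3$. By \eqref{E:lower}, between jumps,
\[
(\log\tilde\rho)'\ \ge\ c\,\frac{(\vartheta-C)_+^3}{\tilde\rho^2}-C(1+\vartheta).
\]
When $\tilde\rho\le1$, the right side is bounded below uniformly in $\vartheta$. Hence $\tilde\rho\ge c$. Dividing by $\tilde\rho$ and using this lower bound gives
\[
(-1/\tilde\rho)'\ \ge\ c\kappa^3-C\kappa-C\ \ge\ c'\kappa^3-C' .
\]
The integral of the left side is at most $1/\rho_0$. This bounds $d^{-1}\sum_{\ell<\tau}\kappa_\ell^3$ and proves \eqref{E:kappa}.

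\subsection{A second moment bound}
Apply the version of Proposition \ref{P:identity} in which pass $m$ ends at layer $j$ to the event $\{\tau=j\}$, and sum over $j$. We obtain
\begin{equation}\label{E:stopped}
\Q(E)=\E_{\P^\tau}[Z^\tau;E]
\end{equation}
for events $E\subset\mE$ determined by $W$, the old passes, and pass $m$ up to layer $\tau$. Under $\P^\tau$, all passes run forward through the Gaussian $W'$, exactly as under $\P$. The only change is that $\Delta_\ell=\Delta^\old_\ell$ for $\ell>\tau$, and $Z^\tau$ is the corresponding weight. We claim that
\begin{equation}\label{E:L2}
\E_{\P^\tau}[(Z^\tau)^2;\mE']\le C .
\end{equation}

For $\ell\le\tau$ we have
\[
\Delta_\ell=\Delta^\old_\ell+\omega_\ell e_{\ell-1}^T,\qquad \omega_\ell=\big(U^m_\ell-\Delta^\old_\ell X^m_{\ell-1}\big)/\rho_{\ell-1}.
\]
The matrix $\Delta^\old_\ell$ annihilates $a^0_{\ell-1}$, and the component of $X^m_{\ell-1}$ orthogonal to $a^0_{\ell-1}$ has norm $\sqrt A\,\vartheta_{\ell-1}$. So on $\mE$ the vector $\omega_\ell$ is a combination of the old $\delta^p_\ell$, with coefficients at most $C\kappa_{\ell-1}/d$. Since $\Delta^\old_\ell e_{\ell-1}=0$,
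\[
\log Z^\tau=\log Z_n^\old+\sum_{\ell\le\tau}\Big(\ip{\omega_\ell}{W_\ell e_{\ell-1}}+\tfrac12|\omega_\ell|^2\Big).
\]
By \eqref{E:bwd}, $\ip{\delta^p_\ell}{W_\ell e_{\ell-1}}=\ip{v^p_{\ell-1}}{e_{\ell-1}}$. For $\ell=1$ we use instead $W_1e_0=W_1'e_0-\omega_1$. By Cauchy--Schwarz, on $\mE'$,
\[
\log Z^\tau\le C+\frac Cd|W'_1e_0|+C\sum_{p<m}\sqrt{\mX_p},\qquad \mX_p:=\frac1d\sum_{1\le\ell<\tau}|v^p_\ell|^2 .
\]
The vector $W'_1e_0$ is standard Gaussian in $\R^n$, so the second term has bounded exponential moments. By H\"older's inequality it suffices to show that $\E_{\P^\tau}[e^{c\mX_p};\mE]\le C$ for each $p<m$.

Condition on an $h$ compatible with $\mE$. This fixes $\tau$ and the numbers
\[
\lambda_\ell=\prod_{j<\ell}\frac{2(k^p_j-m-1)}n\in[c,C].
\]
The description \eqref{E:gauss} holds under $\P^\tau$ for the same reason as under $\P$. So $\delta^p_\ell$ is conditionally Gaussian, with mean and covariance
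\[
\mathfrak m=\sqrt{2/n}\,D^p_\ell v^p_\ell,\qquad \mathfrak C=\tfrac2n|\delta^p_{\ell+1}|^2D^p_\ell P^\perp_\ell D^p_\ell .
\]
Every Gaussian vector satisfies
\[
\log\E\,e^{-\lambda|\delta|^2}\le-\lambda\tr\mathfrak C+\lambda^2\tr\mathfrak C^2-\frac{\lambda|\mathfrak m|^2}{1+2\lambda\|\mathfrak C\|}.
\]
Here $\lambda_\ell\tr\mathfrak C\ge\lambda_{\ell+1}|\delta^p_{\ell+1}|^2$. By (ii), $|\mathfrak m|^2\ge|v^p_\ell|^2/n$ for $\ell<\tau$. Thus, whenever $|\delta^p_{\ell+1}|\le L$,
\[
\E\Big[\exp\Big(-\lambda_\ell|\delta^p_\ell|^2+\frac cd\one_{\{\ell<\tau\}}|v^p_\ell|^2\Big)\ \Big|\ h,W'_{\ell+2},\dots,W'_d\Big]\le\exp\Big(-\lambda_{\ell+1}|\delta^p_{\ell+1}|^2+\frac Cd\Big).
\]
Iterating over $\ell$ gives $\E[e^{c\mX_p};\max_\ell|\delta^p_\ell|\le L\mid h]\le C$. This proves \eqref{E:L2}.

\subsection{Conclusion}
By \eqref{E:stopped}, \eqref{E:L2} and Cauchy--Schwarz,
\[
\Q(\mE',\tau<d)\le C\,\P(\tau<d)^{1/2}.
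\]
Since $C$ does not depend on $\mK$, \eqref{E:tau} lets us choose $\mK$ so that this is at most $\eps$ for large $n$. On $\mE'\cap\{\tau=d\}$ the event $\mO$ holds and $Z^\tau=Z_n$. Finally, $\Q(\mE',Z^\tau>L')\le C/L'$, again by \eqref{E:stopped} and \eqref{E:L2}. As $\eps$ was arbitrary, the induction is complete. \qed

\section{Proofs of Theorems \ref{T:lazy} and \ref{T:features}}\label{S:small}

In this section, $\P$ and $\E$ refer to the unweighted limit system.

\subsection{Proof of Theorem \ref{T:lazy}}
At $\beta=0$ we have $A=\Pi=1$, $\Gamma_{0q}=0$ for $q\ge1$, and $\Theta_{pq}'=-\Theta_{pq}^2/3\pi$. With $\vartheta=|z_p-z_q|$, it follows that
\[
\Theta_{pq}(s)=\frac{3\pi\vartheta}{3\pi+s\vartheta},\qquad \Sigma_{pq}(s)=\Big(\frac{3\pi+s\vartheta}{3\pi+\vartheta}\Big)^3,\qquad K_{pq}=K_\infty(\vartheta).
\]
Equation \eqref{E:M} is then linear with additive noise. This system has a unique solution and does not explode, so the unweighted laws converge to it as $\beta\to0$. It remains to prove that $\E Z=1$ at $\beta=0$, and to identify the weighted law. Indeed, nonnegative weights that converge in law together with their means are uniformly integrable.

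Suppose first that the $r_{pq}$ are constants. Put $\hat M^p=\Gamma^{-1}M^p$. Since $d\Gamma/dt=-\Omega$, Lemma \ref{L:nu} shows that the linear part of the drift of $\hat M^p$ is $\Gamma^{-1}H^p\hat M^p$. For $p<q$, the formula for $H^p$ gives
\[
d\hat M^p_q=-\Big[\frac{\Theta_{pq}}\pi\hat M^p_q+2\sum_{p'<q'}r_{p'q'}\Sigma_{pp'}(\Gamma^{-1})_{qq'}\Big]dt+\text{noise}.
\]
For $p<q$ and $p'<q'$, the two noises have covariance
\[
\Sigma_{pp'}\Big[\frac{\Theta_{pq}+\Theta_{p'q'}-\Theta_{pp'}}\pi(\Gamma^{-1})_{qq'}+(\Gamma^{-1}\Omega\Gamma^{-1})_{qq'}\Big]dt .
\]
The second term of $J^{pp'}$ does not contribute, since that would require $q=p'$ and $q'=p$. It follows that
\[
\Cov(\hat M^p_q,\hat M^{p'}_{q'})=\Sigma_{pp'}(\Gamma^{-1})_{qq'}
\]
at every depth, because both sides agree at $s=1$ and solve the same linear ODE.

The propagator of $\hat M^p_q$ from $s'$ down to $s$ is $\Sigma_{pq}(s)/\Sigma_{pq}(s')$. Hence the Gaussian variable $\log Z=2\sum_{p<q}r_{pq}\int\hat M^p_q\,ds$ satisfies
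\[
-\E\log Z=\tfrac12\Var\log Z=4\sum_{p<q}\sum_{p'<q'}r_{pq}r_{p'q'}\iint_{s<s'}\frac{\Sigma_{pq}(s)}{\Sigma_{pq}(s')}\,\Sigma_{pp'}(s')\,(\Gamma(s')^{-1})_{qq'}\,ds\,ds' .
\]
Also $\Cov(f_q,\log Z)=\sum_{p<q}r_{pq}K_{pq}=:\mathfrak b_q(r)$. If $\mathfrak g$ is the density of $N(0,\Gamma(1))$, we conclude that
\[
\E[Z\mid f]=\mathfrak g(f-\mathfrak b(r))/\mathfrak g(f).
\]
Both sides are continuous in $(f,r)$. Given $f$, the backward system uses only the values of the $r_{pq}$, so the formula also holds for $r=r(f)$. The map $f\mapsto f-\mathfrak b(r(f))$ is triangular and preserves Lebesgue measure. Therefore $\E Z=1$, and under the weighted law $f-\mathfrak b(r(f))$ is $N(0,\Gamma(1))$. \qed

\subsection{Proof of Theorem \ref{T:features}(a)}
The variables $A,\Pi,S_{00}$ are limits of quantities computed before the step. Their joint law under $\Q_{\beta,r}$ is therefore independent of $r$.

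\emph{Localization.} Put $\eps=\sqrt\beta$, and use the root \eqref{E:root}, for which the solution is strong. The variables $(\Gamma,\Pi,f,S_{00},M^0)$ form a closed system that determines $Z$. It is driven by $w$, $G$, $G'_{00}$, the standard Gaussian vector $\Gamma(1)^{-1/2}f$, and a standard Brownian motion that generates $B^0_{01}$.

Let $\mG$ be the event that $(\Gamma,\Pi,S_{00})$ stays in a small fixed tube around its trajectory at $\beta=0$. Cut off these three variables smoothly outside the tube, wherever they occur in the coefficients of the closed system and in $Z$. The resulting weight $Z_\eps$ equals $Z$ on $\mG$.

Now $M^0$ solves a linear equation with bounded coefficients and bounded noise, so $\sup|M^0|$ has Gaussian tails, uniformly in $\eps$. The first two $\eps$-derivatives of the solution solve linear equations with drift coefficients $O(1+|M^0|)$ and bounded noise coefficients. They therefore have bounded moments of all orders, and $\eps\mapsto Z_\eps$ is $C^2$ in every $L^k$. Changing the signs of $w,G,G'_{00}$ shows that $\E Z_\eps$ is even in $\eps$. Since $\E Z_0=1$ and $\P(\mG^c)=O(\eps^k)$ for all $k$, we get
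\begin{equation}\label{E:local}
\|Z_\eps-Z_0\|_{L^k}=O(\eps),\qquad \Q_{\beta,r}(\mG^c)=1-\E[Z_\eps;\mG]=O(\beta).
\end{equation}
Below we discard forward paths that leave the tube, and stop the backward system when $S_{00}$ leaves it. By the linear growth bound in Lemma \ref{L:unique}, $(S,M)$ then has bounded moments of all orders. So inserting or removing $\one_\mG$ costs $O(\eps^k)$.

\emph{Comparison with the first pass.} Let $\varrho(s)$ be the value of $\Sigma_{01}(s)$ at $\beta=0$. Define $S^*$ by $S^*(1)=\Pi(1)$ and $dS^*=\varrho^2dS_{00}$, and let
\[
K^*=\int_0^1(A+1)\,S^*/\Pi\ ds .
\]
This is a function of $(A,\Pi,S_{00})$, so its law under $\Q_{\beta,r}$ does not depend on $r$. Both $K_{11}-2$ and $K^*-2$ are $O(\eps)$ in every $L^k$. By \eqref{E:local},
\begin{equation}\label{E:compare}
\E_{\beta,r}[K_{11}-2]_\beta-\E_{\beta,r}[K^*-2]_\beta=\E\big[Z_\eps(K_{11}-K^*)\big]+O(\beta^{5/4}).
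\end{equation}
By \eqref{E:S},
\begin{align*}
d(S_{11}-S^*)={}&2\beta\Big[\Pi\ip{M^1}{\Gamma^{-1}M^1}-\varrho^2\Pi\ip{M^0}{\Gamma^{-1}M^0}-2(S_{11}-\varrho^2S_{00})\Big]dt\\
&+\sqrt2\,\eps\Big(\frac{S_{01}^2}{S_{00}}-\varrho^2S_{00}\Big)dG'_{00}+\text{terms in }dG'_{01}\text{ and }dG'_{11}.
\end{align*}
The last terms contribute nothing to \eqref{E:compare}, because $G'_{01}$ and $G'_{11}$ are independent of $Z_\eps$ and the forward path. The $dG'_{00}$ term is $o(\eps)$ in $L^2$, since $S_{01}\to\varrho$ and $S_{00}\to1$. It would contribute nothing if $Z_\eps$ were replaced by $Z_0$, which does not involve $G'_{00}$. By \eqref{E:local} it contributes $o(\beta)$. In the drift term we may pass to $\beta=0$, again at a cost $o(\beta)$.

At $\beta=0$ the weighted law is Gaussian, and $r$ affects only the means $\bar M^0,\bar M^1$ of $M^0_1,M^1_1$. Write $\Theta=\Theta_{01}$. Subtracting from \eqref{E:compare} its value at $r=0$, we find that the left side in the theorem is
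\begin{equation}\label{E:shift}
4\beta\int_0^1s\,\frac{(\bar M^1)^2-\varrho^2(\bar M^0)^2}{\Theta^2}\,ds+o(\beta).
\end{equation}

\emph{Computing the means.} Put $\sigma=s+\alpha$, so that $\Theta=3\pi/\sigma$ and $\varrho=\sigma^3/(\alpha+1)^3$. Lemma \ref{L:nu} gives
\[
T^0_{11}=T^1_{11}=-\Theta^2/\sigma,\qquad V^{00}_{11}=4\Theta^2/\sigma,\qquad V^{01}_{11}=-2\Theta^2/\sigma .
\]
A unit increment of $M^0_1$ at depth $s$ changes $\log Z$ by
\[
2r\int_\alpha^\sigma\frac{\sigma'}\sigma\Big(\frac{\sigma'}{3\pi}\Big)^2d\sigma'=\frac u{\Theta^2},\qquad u:=\frac{r(\sigma^4-\alpha^4)}{2\sigma^3}.
\]
By the Cameron--Martin formula, the weight gives $f_1$ the mean $u(\alpha+1)$. It also adds the drifts $4u/\sigma$ to $M^0_1$ and $-2\varrho u/\sigma$ to $M^1_1$. Since $d\sigma=-dt$,
\[
(\bar M^0)'=\frac{\bar M^0-4u}\sigma+2r,\qquad (\bar M^1)'=\frac{\bar M^1+2\varrho u}\sigma+2r\varrho,
\]
and both means equal $u$ at $\sigma=\alpha+1$.

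Now $u'=2r-3u/\sigma$ and $(\varrho u)'=2r\varrho$. Hence $\bar M^0=u$, and $v:=\bar M^1-\varrho u$ solves $\sigma v'=v+3\varrho u$ with $v(\alpha+1)=0$. Therefore
\[
v(\sigma)=-\frac{3r\sigma}{2(\alpha+1)^3}\int_\sigma^{\alpha+1}\frac{x^4-\alpha^4}{x^2}\,dx,\qquad (\bar M^1)^2-\varrho^2u^2=v^2+2\varrho uv=\tfrac13(\sigma v^2)' .
\]
After an integration by parts, the main term of \eqref{E:shift} becomes
\[
-\frac{4\beta}{27\pi^2}\int_\alpha^{\alpha+1}\sigma^2(3\sigma-2\alpha)\,v^2\,d\sigma=-c(\vartheta)\,\beta r^2 .
\]
This proves (a). \qed

\subsection{Proof of Theorem \ref{T:features}(b)}
Now let $\mG$ be the event that $\Gamma$ stays in $\mK$ and that $\Pi$ and $S_{00}$ stay in $[1/L,L]$. The weighted law of $(\Pi,S_{00})$ does not depend on $r$. It therefore suffices to show that $\E[Z;\mG]\to0$ for each $L$.

Put $\mX=\int_0^1|M^0|^2ds$. Integrate the equation for $S_{00}$. Since $\beta>0$, on $\mG$ the quantity $c\mX$ is at most a constant plus a martingale with bounded quadratic variation. Hence $\P(\mG,\mX>x)\le Ce^{-cx^2}$, uniformly in $r$. On $\mG$ we have $Z\le e^{C|r|\sqrt{\mX}}$, so
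\[
\E[Z^2;\mG]\le Ce^{C|r|^{4/3}} .
\]
Next, use \eqref{E:M} to compare the averages of $M^0_1$ over $[0,\frac12]$ and $[\frac12,1]$. On $\mG$, this bounds $c|r|$ by $C\sqrt{\mX}$ plus the maximal modulus of a martingale with bounded quadratic variation. Hence $\P(\mG)\le Ce^{-cr^2}$. Cauchy--Schwarz completes the proof. \qed

\begin{thebibliography}{99}
\bibitem{BAG} G. Ben Arous and A. Guionnet, Large deviations for Langevin spin glass dynamics, \emph{Probab. Theory Related Fields} 102 (1995).
\bibitem{Bolt} E. Bolthausen, An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model, \emph{Comm. Math. Phys.} 325 (2014).
\bibitem{BP} B. Bordelon and C. Pehlevan, Self-consistent dynamical field theory of kernel evolution in wide neural networks, NeurIPS 2022.
\bibitem{BGW} S. Buchanan, D. Gilboa and J. Wright, Deep networks and the multiple manifold problem, ICLR 2021.
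\bibitem{CCM} L.-P. Chaintron, L. Chizat and J. Maass, ResNets of all shapes and sizes: convergence of training dynamics in the large-scale limit, arXiv:2603.18168.
\bibitem{HJ} B. Hanin and T. Jiang, Bayesian inference with shaped deep non-linear MLPs, arXiv:2605.30860.
\bibitem{HN} B. Hanin and M. Nica, Finite depth and width corrections to the neural tangent kernel, arXiv:1909.05989.
\bibitem{HNprod} B. Hanin and M. Nica, Products of many large random matrices and gradients in deep neural networks, \emph{Comm. Math. Phys.} 376 (2020).
\bibitem{HZ} B. Hanin and A. Zlokapa, Bayesian interpolation with deep linear networks, \emph{PNAS} 120 (2023).
\bibitem{HoJo} R. Horn and C. Johnson, \emph{Matrix Analysis}, 2nd ed., Cambridge University Press, 2013, \S7.8.
\bibitem{JGH} A. Jacot, F. Gabriel and C. Hongler, Neural tangent kernel: convergence and generalization in neural networks, arXiv:1806.07572.
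\bibitem{JN} C. Jakub and M. Nica, Depth degeneracy in neural networks: vanishing angles in fully connected ReLU networks on initialization, arXiv:2302.09712.
\bibitem{LHN} M. Li, Feature learning in the proportional depth-width limit, talk on joint work with B. Hanin and L. Noci, University of Warwick, 2026.
\bibitem{LDNR} M. Li, J. de Dios Pont, M. Nica and D. Roy, Geometric Dyson Brownian motions and the free log-normal limit for a non-square Gaussian matrix product, arXiv:2606.30831.
\bibitem{LN} M. Li and M. Nica, Differential equation scaling limits of shaped and unshaped neural networks, arXiv:2310.12079.
\bibitem{LNR} M. Li, M. Nica and D. Roy, The neural covariance SDE: shaped infinite depth-and-width networks at initialization, arXiv:2206.02768.
\bibitem{MEKS} M. Matveev, P. Esser, G. Kutyniok and M. Seleznova, Deviations from the NTK regime in CNNs under joint depth-width scaling, arXiv:2611.25624.
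\bibitem{Ramer} R. Ramer, On nonlinear transformations of Gaussian measures, \emph{J. Funct. Anal.} 15 (1974).
\bibitem{RYH} D. Roberts, S. Yaida and B. Hanin, \emph{The Principles of Deep Learning Theory}, arXiv:2106.10165.
\bibitem{Sch} I. J. Schoenberg, On certain metric spaces arising from Euclidean spaces by a change of metric and their imbedding in Hilbert space, \emph{Ann. of Math.} 38 (1937); Metric spaces and positive definite functions, \emph{Trans. Amer. Math. Soc.} 44 (1938).
\bibitem{SK} M. Seleznova and G. Kutyniok, Neural tangent kernel beyond the infinite-width limit: effects of depth and initialization, arXiv:2202.00553.
\bibitem{SV} D. Stroock and S. R. S. Varadhan, \emph{Multidimensional Diffusion Processes}, Springer, 1979.
\bibitem{YH} G. Yang and E. Hu, Tensor programs IV: feature learning in infinite-width neural networks, ICML 2021.
\end{thebibliography}

\end{document}
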